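# Hybrid Newton–Krylov globalization without nonsingularity: subpolynomial expected work for smooth systems with an a priori bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellavia and Berrone proved that their hybrid backtracking and subspace trust-region method converges to a zero of $F$ if its iterates have a limit point with invertible Jacobian. We add a randomized continuation stage that uses polynomial arcs of degree $p$. Their theorem remains valid for the extended method. If $F$ is $C^\infty$ and satisfies a Leray–Schauder a priori bound, the method also reaches $\|F\|\le\varepsilon$ from every starting point with an expected number $O(\varepsilon^{-5/p}\log^3(1/\varepsilon))$ of evaluations and inexact linear solves, in exact arithmetic. No nonsingularity, error bound or genericity is assumed. With increasing degrees the bound is $O(\varepsilon^{-\delta})$ for every $\delta>0$, and no algorithm achieves one fixed subpolynomial bound on all such classes of maps. For linear SUPG elements for the planar Navier–Stokes equations, with no-slip conditions, skew-symmetric convection and Stokes preconditioning, the bounds hold at every Reynolds number, uniformly over sufficiently fine meshes.

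*AMS subject classifications:* 65H10; 65H20; 65N30; 65Y20

*Keywords:* Inexact Newton methods; Globalization; Continuation; Complexity; Navier–Stokes equations

## 1. Introduction

Stabilized finite element approximations of steady incompressible flow lead to large systems

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

For such systems Bellavia and Berrone [5] proposed the hybrid inexact Newton (HIN) method. It backtracks along an inexact Newton step and, when this fails, switches to a two-dimensional trust region. Their main result [5, Theorem 3.3] assumes a bounded Lipschitz Jacobian and scaling matrices that are bounded together with their inverses. It states that *if* the iterates have a limit point $x^*$ with $F'(x^*)$ invertible, then $F(x^*)=0$, the iterates converge to $x^*$, and full steps are eventually taken.

The hypothesis on $x^*$ concerns the outcome of the run, and it excludes stagnation at a local minimizer of $\|F\|$ by assumption. The same hypothesis underlies the theory of backtracking [9] and dogleg methods [18]. Without it, Levenberg–Marquardt methods reach an $\varepsilon$-stationary point of $\|F\|^2$ in $O(\varepsilon^{-2})$ iterations [1], but that point need not approximately solve (1.1). For Navier–Stokes solvers, convergence proofs commonly require small data. Recent results at large Reynolds numbers use partial measurements of the solution [10].

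Homotopy methods avoid these restrictions. Their convergence with probability one is classical [2,6,16], and average costs have been studied for piecewise linear methods [19] and complex polynomial systems [20]. The closest complexity result we know is due to Attias et al. [3]. It bounds the cost of a predictor–corrector method for smooth fixed point problems by a quantity exponential in $n$ and polynomial in $1/\varepsilon$. There the map itself is random, with a bounded joint density for its values and first derivatives.

Here we treat a *fixed* map, all of whose zeros may be singular or nonisolated. We replace the hypothesis on $x^*$ by an a priori bound of the kind used to prove that a solution exists, and we add a continuation stage to the HIN method. The results are as follows.

- The theorem of [5] remains true. Under the a priori bound the residuals also tend to zero almost surely. For arcs of degree one, a locally Lipschitz Jacobian suffices (Theorem 3.1).
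- For $C^\infty$ maps with the a priori bound, the expected work to reach $\|F\|\le\varepsilon$ is $O(\varepsilon^{-5/p}\log^3(1/\varepsilon))$. The exponent does not depend on $n$. Neither does the constant, if the derivatives of $F$ are uniformly bounded, $F'$ is close to the identity off a subspace of bounded dimension, and the random perturbation is nondegenerate on that subspace. This is the main result (Theorem 3.2).
- In the same setting, with a small random right-hand side and $p\ge11$, the expected work before the final phase of full Newton steps is bounded independently of $n$ (Theorem 3.3).

The first statement is in the spirit of [6,16]. To our knowledge the two quantitative ones are new. For comparison, tabulating $F$ in order to build a surrogate of degree $p$ takes of the order of $\varepsilon^{-n/(p+1)}$ evaluations.

Several ingredients are borrowed. High-order predictors are standard in continuation [2,7]. The finite-dimensional reduction is that of Lyapunov and Schmidt; see [11] for the structure of the steady flow problem. The estimate of near-critical values through Taylor approximation, and its relevance to path following, are due to Yomdin [21,22]. Cutting algebraic curves at sign changes of derivatives comes from the Yomdin–Gromov parametrization [14], and averaging along curves by the coarea formula follows [20]. Our contribution is a dimension-free bound on the expected number of regular pieces of the homotopy curve, together with a step control that exploits it without knowing any constant of the problem.

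## 2. Incompressible Navier–Stokes model

We first describe the flow problem and then isolate the properties used in the analysis.

### 2.1. The discrete problem

On a bounded Lipschitz polygon $\Omega\subset\mathbb R^2$, with $f_0\in[L^2(\Omega)]^2$, consider

$$-Re^{-1}\Delta u+(u\cdot\nabla)u+\nabla\pi=f_0,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0.$$

Let $V_h\subset[H_0^1(\Omega)]^2$ and $Q_h\subset L_0^2(\Omega)$ be the continuous piecewise linear spaces on a shape-regular triangulation of mesh size $h$. We equip $X=V_h\times Q_h$ with the norm $(\|\nabla u\|^2+\|\pi\|^2)^{1/2}$ and identify it isometrically with $\mathbb R^n$. Set $\tau_T=Re\,h_T^2/24$, $(\cdot,\cdot)_\tau=\sum_T\tau_T(\cdot,\cdot)_T$, and

$$B(u,w,v)=((u\cdot\nabla)w,v)+\tfrac12((\nabla\cdot u)w,v)=\tfrac12((u\cdot\nabla)w,v)-\tfrac12((u\cdot\nabla)v,w).$$

For $x=(u,\pi)$ define

$$\langle Ax,(v,q)\rangle=Re^{-1}(\nabla u,\nabla v)-(\pi,\nabla\cdot v)+(q,\nabla\cdot u)+(\nabla\pi,\nabla q)_\tau,$$

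$$\begin{aligned}\langle\mathcal N(x),(v,q)\rangle={}&B(u,u,v)-(f_0,v)+((u\cdot\nabla)u-f_0,\nabla q)_\tau\\&+((u\cdot\nabla)u+\nabla\pi-f_0,(u\cdot\nabla)v)_\tau.\end{aligned} \tag{2.1}$$

The equation $Ax+\mathcal N(x)=0$ is the SUPG scheme of [5] with skew-symmetric convection, no grad-div term, and the value of $\tau_T$ prescribed there for element Reynolds numbers below one. The stabilized Stokes operator $A$ and its inverse are bounded independently of the mesh [12]. We use the preconditioned residual

$$F(x)=x+A^{-1}\mathcal N(x). \tag{2.2}$$

### 2.2. Structural assumptions

For a general $F$, with $\|\cdot\|$ the Euclidean norm, put

$$G(x,\lambda)=(1-\lambda)x+\lambda F(x).$$

The method uses independent copies $\xi_1,\xi_2,\dots$ of a random vector $\xi$ with $\|\xi\|\le1$.

**(A1)** There are $R\ge1$ and $r_0\in(0,1]$ such that $\|G(x,\lambda)\|\le r_0$ and $0\le\lambda\le1$ imply $\|x\|\le R$.

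**(A2)** $F$ is $C^\infty$. There is an orthogonal projector $P$ of rank $m\ge1$ such that, with $Q=I-P$,

$$\|F^{(j)}(x)\|\le M_j\quad(j\ge0),\qquad \|Q(F'(x)-I)Q\|\le\tfrac16\qquad\text{for }\|x\|\le R+2.$$

The law of $\xi$ is at most $\Lambda$ times the product of Lebesgue measure on the range of $P$ and a probability measure on the range of $Q$.

Assumption (A1) holds, for example, if $x^TF(x)\ge\|x\|$ outside a ball. Every $C^\infty$ map satisfies (A2) with $P=I$ and $\xi$ uniform in the unit ball. The projector serves only to make the constants independent of $n$, and the method does not use it.

**Proposition 2.1.** *For every $Re>0$ the map (2.2) satisfies (A1) with mesh-independent $R$ and $r_0$. There is $h_0>0$ such that, for $h\le h_0$ and the vector $\xi$ constructed in Section A.4, (A2) holds with mesh-independent bounds on $m$, $\Lambda$ and each $M_j$. These bounds and $h_0$ depend only on $Re$, $\|f_0\|$, $\Omega$ and the shape regularity.*

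All proofs are given in Appendix A.

## 3. The numerical methods

We work in exact arithmetic. We assume that the linear solver meets the requested tolerance whenever the matrix is invertible.

### 3.1. Backtracking and subspace trust-region techniques

We recall the two components of the HIN method [5]. An inexact Newton step satisfies

$$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_k\|F(x_k)\|,\qquad 0\le\bar\eta_k\le\eta_{\max}<1. \tag{3.1}$$

Backtracking starts from $\alpha=1$. It multiplies $\alpha$ by factors in $[\alpha_{\min},\alpha_{\max}]\subset(0,1)$, at most $MAXBT$ times, until

$$\|F(x_k+\alpha\bar s_k)\|\le(1-t\alpha(1-\bar\eta_k))\|F(x_k)\|, \tag{3.2}$$

where $t\in(0,1)$ is fixed. A success multiplies the residual norm by at most

$$\kappa=1-t\alpha_{\min}^{MAXBT}(1-\eta_{\max})<1.$$

Let $f=\frac12\|F\|^2$ and $m_k(s)=\frac12\|F(x_k)+F'(x_k)s\|^2$, and let $D_k$ be a positive diagonal matrix. A trust-region trial minimizes $m_k$ over $\operatorname{span}\{D_k^{-2}\nabla f(x_k),\bar s_k\}$ subject to $\|D_ks\|\le\Delta$. Any feasible step with at least the Cauchy decrease may be used instead. The trial is accepted if

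$$f(x_k)-f(x_k+s)\ge\beta_1(m_k(0)-m_k(s)).$$

Otherwise $\Delta$ becomes $\alpha_1\min\{\Delta,\|D_ks\|\}$. Here $\alpha_1,\beta_1\in(0,1)$, and the first radius of each iteration is at least $\Delta_{\min}>0$.

These components alone do not suffice under (A1)–(A2). Take $n=1$ and a smooth $F$ equal to $x$ for $|x|\ge4$, to $2-x$ on $[-1,1]$, and to $(1-t)/2$ near $2$. From every $x_0\in[-1,1]$ the Newton step is accepted and leads to $x_1=2$, where $F\ne0$ and $F'=0$.

### 3.2. Continuation technique

The following procedure traces the curve $G=y$ from $\lambda=0$ to $\lambda=1$, through turning points if necessary. At each step it doubles the length of a polynomial arc for as long as the arc passes a residual test.

**Procedure CONT$(y,\nu,p)$**

Set $\theta=\nu^{-p}$, $\ell_{\min}=\theta^{2/3}$, $\ell_{\max}=\theta^{1/(p+1)}$, $H=G-y$ and $z=(y,0)$. Let $v$ be the unit vector along $(y-F(y),1)$. Repeat Steps 1–3 at most $\nu$ times, and then declare failure.

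1. Set $q(u)=z+uv$. For $\ell=\ell_{\min},2\ell_{\min},4\ell_{\min},\dots$ not exceeding $\ell_{\max}$ do:

   1.1. For $i=0,\dots,p$, start from $w=q(i\ell/p)$. Until $\|H(w)\|\le\theta^2$, replace $w$ by $w+d$, where
   $$v^Td=0,\qquad\|H(w)+H'(w)d\|\le\tfrac14\|H(w)\|. \tag{3.3}$$
   If no such $d$ is found, or $\lceil2\log_2(1/\theta)\rceil$ corrections do not suffice, go to Step 2.

   1.2. Let $\hat q$ be the polynomial of degree at most $p$ that takes the corrected values at the nodes $i\ell/p$.

   1.3. If
   $$\|\hat q(0)-z\|\le\frac{\ell_{\min}}{10},\qquad\max_{[0,\ell]}\|\hat q'\|\le2,\qquad\max_{0\le i\le p^2}\|H(\hat q(i\ell/p^2))\|\le\theta, \tag{3.4}$$
   accept the arc and set $q=\hat q$, $\ell_*=\ell$. Otherwise go to Step 2.

2. If no arc was accepted in Step 1, declare failure. If the $\lambda$-component of $q$ is at least $1-\theta^{1/2}$ somewhere on $[0,\ell_*]$, return the $x$-component at the first such point.

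3. Set $z=q(\ell_*)$, and let $v$ be the unit vector along $q(\ell_*)-q(\ell_*-\ell_{\min})$.

Condition (3.3) is an inexact solve of a linear system of order $n$ on $v^\perp$.

### 3.3. The hybrid procedure

The counter $\nu$, initially zero, records how often backtracking has failed. The $k$th iteration is as follows.

**HINC Method (hybrid inexact Newton method with continuation)**

1. Compute $\bar s_k$ satisfying (3.1). If none is found, set $\bar s_k=0$ and go to Step 3.
2. Backtrack. If (3.2) is met, set $x_{k+1}=x_k+\alpha\bar s_k$ and end the iteration.
3. Increase $\nu$ by one. If $\nabla f(x_k)\ne0$, make at most $MAXTR+\log_2\nu$ trust-region trials. Set $x_{k+1}=x_k+s$ for the first accepted trial $s$, and $x_{k+1}=x_k$ if there is none.
4. If $\nu=2^j$ with $j\ge1$, perform *stage $j$*: call CONT$(2^{-pi/5}\xi_j,\nu,p)$ for $i=1,\dots,j$. Replace $x_{k+1}$ by the returned point of least residual, if that residual is smaller.

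The integers $p,MAXTR\ge1$ are fixed. In the variant HINC$_\infty$, stage $j$ makes these calls for every $p=1,\dots,j$. The method stops if $F(x_k)=0$, and statements about limits refer to infinite runs. The residual norms are nonincreasing.

**Theorem 3.1.** *(i) Let $F$ be $C^1$, and let $\{\|D_k\|\}$ and $\{\|D_k^{-1}\|\}$ be bounded. If the HINC iterates have a limit point $x^*$ with $F'(x^*)$ invertible, then*

*(a) $F(x^*)=0$; (b) $x_k\to x^*$; (c) $x_{k+1}=x_k+\bar s_k$ for all large $k$.*

*(ii) Let $F$ have a locally Lipschitz $p$th derivative and satisfy (A1), and let $\xi$ have a density. Then almost surely, for every $x_0$, the iterates are bounded and $F(x_k)\to0$. In particular, limit points exist and all of them solve (1.1).*

By *work* we mean the number of evaluations of $F$ and $F'$ plus the number of inexact linear solves. Let $W(\varepsilon)$ be the work spent until an iterate with $\|F(x_k)\|\le\varepsilon$ is produced, and put $L_0=\log(2+\|F(x_0)\|)$. The bounds below hold for all admissible choices of inexact steps, radii and matrices $D_k$.

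**Theorem 3.2.** *Assume (A1) and (A2). For every $x_0$ and $0<\varepsilon\le1/2$, the HINC method satisfies*

$$\mathbb E\,W(\varepsilon)\le C\big(L_0+\varepsilon^{-5/p}\log^3(1/\varepsilon)\big). \tag{3.5}$$

*The constant depends only on $p$, the other parameters of the method, $R$, $r_0$, $m$, $\Lambda$ and finitely many $M_j$. It does not depend on $n$. For every $\delta>0$, the method HINC$_\infty$ satisfies $\mathbb E\,W(\varepsilon)\le C_\delta(L_0+\varepsilon^{-\delta})$, with the same dependence and $\delta$ in place of $p$.*

The next result makes conclusion (c) quantitative for perturbed data.

**Theorem 3.3.** *Assume (A1), (A2) and $p\ge11$. Apply the HINC method to $F-b$, where $b=r_0\xi_0/2$ and $\xi_0$ is a further independent copy of $\xi$. Then (a)–(c) hold almost surely for $F-b$, at a point with invertible Jacobian. The expected work before the iteration from which (c) holds is at most $CL_0$. If also $\bar\eta_k\le\|F(x_k)-b\|$ for all $k$, then*

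$$\mathbb E\,W(\varepsilon)\le C\big(L_0+\log\log(2/\varepsilon)\big),\qquad 0<\varepsilon\le1/2.$$

*The constant has the same dependence as in (3.5).*

The conclusion for HINC$_\infty$ cannot be replaced by any fixed subpolynomial bound, even in the plane.

**Proposition 3.4.** *Let $\phi:(0,1/2]\to[1,\infty)$ satisfy $\sup_\varepsilon\varepsilon^\delta\phi(\varepsilon)<\infty$ for every $\delta>0$. There are $c>0$ and a sequence $(M_j)$ with the following property for all small $\varepsilon$. On the maps satisfying (A1)–(A2) with $n=m=2$, $R=3$, $r_0=1$ and these $M_j$, every randomized algorithm that finds $x$ with $\|F(x)\|\le\varepsilon$ needs, in the worst case, at least $c\,\phi(\varepsilon)\log(1/\varepsilon)$ evaluations of $F$ and $F'$ in expectation.*

Proposition 2.1 gives the following consequence.

**Corollary 3.5.** *For the flow problem (2.2), with any $Re>0$ and the vector $\xi$ of Section A.4, Theorems 3.2 and 3.3 hold with constants that are uniform over shape-regular meshes with $h\le h_0$.*

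## 4. Implementation details and limitations

The continuation stage needs only values of $F$ and inexact solves with its Jacobian. It uses no higher derivatives, determinants or singular value estimates. Its other operations are vector updates and computations with univariate polynomials of degree at most $2p$. For fixed $p$, stage $j$ costs $O(2^jj^3)$, whether or not its calls succeed. The added work is therefore $O(\log^3\nu)$ per backtracking failure on average.

The work measure does not count inner Krylov iterations. The constants are not explicit, and they may grow very rapidly with $m$, and hence with $Re$. The tolerances were chosen for the proofs and soon fall below machine precision. We make no claim about practical performance, and we do not claim that the exponent $5/p$ is sharp.

## Appendix A

Throughout, $C$ and $c$ are positive constants that may change from line to line. For a matrix $J$ with no more rows than columns, $\sigma_{\min}(J)=\min_{\|e\|=1}\|J^Te\|$. For $i=0,1,2$ put

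$$\mathcal B_i=\{(x,\lambda):\|x\|\le R+i,\ -i\le\lambda\le1+i\}.$$

We use the following consequence of the chain rule, obtained by dilating the curve and its parameter by $1/\rho$.

**(R)** Let $\rho\le1$, and let a curve satisfy $\|\beta'\|\ge c$ and $\|\beta^{(j)}\|\le C\rho^{1-j}$ for $1\le j\le p+1$. Bounds of the same form, with constants independent of the dimension, hold after:

- reparametrization by arclength;
- reparametrization by $v^T\beta$, if $\|v\|=1$ and $v^T\beta'\ge c$;
- composition with a map $\Psi$ that has bounded derivatives and satisfies $\|\Psi'd\|\ge\|d\|$.

### A.1. The continuation procedure

Assume (A1), and let $F^{(p)}$ be locally Lipschitz. Let $M\ge1$ bound, on $\mathcal B_2$, the derivatives of $G$ of orders $1,\dots,p$ and the Lipschitz constant of $G^{(p)}$.

Suppose that $\|y\|\le r_0$ and that $G'$ is onto at every solution of $G=y$ in $\mathcal B_1$. Let $\gamma$ be the solution curve through $\gamma(0)=(y,0)$, parametrized by arclength with $\lambda$ initially increasing. This point is the only solution with $\lambda=0$, and the curve crosses that hyperplane transversally there. Hence the curve cannot close up or return to $\lambda=0$. By (A1) it stays in the compact set $\mathcal B_0$ while $0\le\lambda\le1$. It therefore reaches $\lambda=1$ at a first time $L$, and it extends to an injective curve $\gamma:[-1,L+1]\to\mathcal B_1$.

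Let $N(y)$ be the least number of intervals $I$ in a partition of $[-1,L+1]$ such that

$$|I|\le1,\qquad\|\gamma^{(j)}\|\le|I|^{1-j}\quad\text{a.e. on }I,\quad2\le j\le p+1. \tag{A.1}$$

With $\theta=\nu^{-p}$, call $y$ *$\nu$-good* if

$$\|y\|\le r_0,\qquad \sigma_{\min}(G')>\theta^{1/4}\ \text{ on }G^{-1}(y)\cap\mathcal B_1,\qquad N(y)\le\nu^{1/(2p+2)}.$$

**Lemma A.1.** *There is $\nu_0=\nu_0(p,M)$ such that, if $\nu\ge\nu_0$ and $y$ is $\nu$-good, then CONT$(y,\nu,p)$ returns a point with $\|F(x)\|\le\|y\|+\theta^{1/5}$.*

**Proof.** Put $\sigma=\theta^{1/4}$. Constants, and $o(\cdot)$ terms as $\theta\to0$, depend only on $p$ and $M$. Differentiating $H(\gamma)=0$ twice and using $\gamma''\perp\gamma'$ gives $\|\gamma''\|\le M/\sigma$ a.e.

Let $e$ be a unit vector with $e^T\gamma'(s)\ge1/2$, and let $d\perp e$. The component of $d$ orthogonal to $\gamma'(s)$ has norm at least $\|d\|/2$, so $\|H'(\gamma(s))d\|\ge\sigma\|d\|/2$. Consequently

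$$\|H'(w)d\|\ge\tfrac\sigma4\|d\|,\qquad\|H(w+d)-H(w)\|\ge\tfrac\sigma4\|d\|, \tag{A.2}$$

whenever $w$, and for the second inequality also $w+d$, lies within $\sigma/(4M)$ of $\gamma(s)$.

Let $\tau=4C_1\theta^{3/4}$, with $C_1$ fixed in (A.4) below. Then $\theta=o(\tau)$, $\tau=o(\ell_{\min})$ and $\ell_{\min}=o(\sigma^2)$. We show inductively that each execution of Step 1 starts with

$$\|z-\gamma(s_0)\|\le\tau,\qquad v^T\gamma'(s_0)\ge0.9\qquad\text{for some }s_0\in[0,L]. \tag{A.3}$$

Initially this holds with $s_0=0$. Correction and interpolation preserve the identity $v^T(q(u)-z)=u$.

*Accepted arcs follow $\gamma$.* Let $q$ be accepted on $[0,\ell]$. By (3.4) it stays within $2\ell_{\max}$ of $q(0)$. Replace $H$ by its Taylor polynomial of degree $p$ at $q(0)$. This changes $H\circ q$ by at most $C\ell_{\max}^{p+1}=C\theta$. The result is a polynomial of degree at most $p^2$ that is bounded by $C\theta$ at $p^2+1$ equispaced nodes. Thus, for some $C_1=C_1(p,M)$,

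$$\|H(q(u))\|\le C_1\theta\qquad(0\le u\le\ell). \tag{A.4}$$

Let $\psi(u,s)=(q(u)-\gamma(s))^T\gamma'(s)$. Where $\|q(u)-\gamma(s)\|\le\sigma/(4M)$, we have $\partial_s\psi\le-1/2$ a.e. and $|\partial_u\psi|\le2$. Since $\|q(0)-\gamma(s_0)\|\le\ell_{\min}/8$, the function $\psi(0,\cdot)$ has a root $s(0)$ within $\ell_{\min}/4$ of $s_0$. This root continues locally as a $4$-Lipschitz function $s(u)$. Along it, (A.2) with $e=\gamma'(s(u))$ and (A.4) give

$$\|q(u)-\gamma(s(u))\|\le\tau=o(\sigma).$$

Also $|s(u)-s_0|\le5\ell_{\max}=o(1)$. Hence $s(u)$ extends to all of $[0,\ell]$.

If $u_2-u_1\ge\ell_{\min}$, then $|s(u_2)-s(u_1)|\ge u_2-u_1-2\tau>0$. These pairs form a connected set, so $s(u_2)-s(u_1)$ has one sign on it. The sign is positive at $(0,\ell_{\min})$, because $v^T\gamma$ increases within distance $5\ell_{\min}$ of $s_0$. Therefore

$$s(\ell)\ge s_0+\ell-2\tau-\ell_{\min}/4\ge s_0+\ell/2. \tag{A.5}$$

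The vector $q(\ell)-q(\ell-\ell_{\min})$ is within $2\tau$ of a forward chord of $\gamma$ that ends at $\gamma(s(\ell))$ and has parameter length in $[\ell_{\min}/2,4\ell_{\min}]$. Its direction is thus $\gamma'(s(\ell))+o(1)$.

If $s(\ell_*)\ge L$, some $s(u)$ lies in $[L,L+\ell_{\min}/4]$. The $\lambda$-component of $q(u)$ is then at least $1-\ell_{\min}$, and Step 2 returns a point. So whenever Step 3 is reached, it restores (A.3) with $s(\ell_*)$ in place of $s_0$.

*Short arcs are accepted.* Take a partition (A.1) with $N(y)$ intervals, and let $\rho$ be the distance from $s_0$ to its nearest endpoint. We claim that, for a small constant $c_1$, all trials with

$$\ell=\ell_{\min}\qquad\text{or}\qquad\ell_{\min}\le\ell\le c_1\rho\,\ell_{\max} \tag{A.6}$$

are accepted.

We have $v^T\gamma'(s)\ge0.8$ for $|s-s_0|\le\max\{\sigma/M,\rho\}/10$. Reparametrize this part of $\gamma$ as $\varphi(u)$, with $v^T(\varphi(u)-z)=u$. In both cases of (A.6) its domain contains $[0,2\ell]$, and

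$$\|\varphi'\|\le5/4,\qquad\|\varphi(0)-z\|\le3\tau.$$

By (R), $\|\varphi''\|\le C/\sigma$ in the first case, and $\|\varphi^{(p+1)}\|\le C\rho^{-p}$ on $[0,2\ell]$ in the second. Let $\varphi_0$ be the Taylor polynomial of $\varphi$ at $0$, of degree $1$ or $p$ respectively. On $[0,2\ell]$,

$$\|\varphi-\varphi_0\|+\ell\|\varphi'-\varphi_0'\|\le E,$$

where $E=C\ell_{\min}^2/\sigma=C\theta^{13/12}$ in the first case and $E=C\ell^{p+1}\rho^{-p}\le Cc_1\theta$ in the second.

Suppose the predictor $q$ is within $4\ell_{\min}$ of $\varphi$ on $[0,\ell]$. This is true for the first trial. Each corrector then starts with $\|H(w)\|\le4M\ell_{\min}=o(\sigma^2)$. By (A.2) and (3.3),

$$\|d\|\le\frac{5\|H(w)\|}\sigma,\qquad\|H(w+d)\|\le\frac14\|H(w)\|+\frac{25M}{2\sigma^2}\|H(w)\|^2\le\frac12\|H(w)\|.$$

The total displacement is $O(\ell_{\min}/\sigma)=o(\sigma)$, so these estimates persist by induction. The corrector therefore stops within its budget, at distance at most $4\theta^2/\sigma$ from the corresponding point of $\varphi$.

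Interpolation at the given nodes is stable and reproduces $\varphi_0$. Hence, for small $c_1$ and $\theta$,

$$\|\hat q-\varphi\|+\ell\|\hat q'-\varphi'\|\le C(E+\theta^2/\sigma)\le\theta/M\quad\text{on }[0,2\ell].$$

This implies all three tests (3.4), and also the predictor hypothesis for the next trial. The claim follows.

*Counting steps.* By (A.5) and (A.6), each step that does not return advances $s_0$ by at least $c\max\{\ell_{\min},\rho\ell_{\max}\}$. In one interval of the partition, at most $C$ steps start with $\rho\le\ell_{\min}$, and at most $C/\ell_{\max}$ start in each of the $O(\log\nu)$ remaining dyadic ranges of $\rho$. The total is at most

$$CN(y)\ell_{\max}^{-1}\log\nu\le C\nu^{(2p+1)/(2p+2)}\log\nu=o(\nu).$$

So a point is returned. By the stopping rule and the first test in (3.4), its parameter $\lambda$ lies in $[1-\theta^{1/2},1]$. Since $F(x)=G(x,\lambda)+(1-\lambda)\partial_\lambda G(x,\lambda)$,

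$$\|F(x)\|\le\|y\|+C_1\theta+M\theta^{1/2}\le\|y\|+\theta^{1/5}.\qquad\square$$

### A.2. The random curve

**Lemma A.2.** *Assume (A1) and (A2), and fix $\delta\in(0,1)$. Let $y=\epsilon\xi$ with $0<\epsilon\le r_0$. Let $\mathcal E$ be the event that some $z\in\mathcal B_1$ satisfies $\|G(z)-y\|\le\sigma$ and $\sigma_{\min}(G'(z))\le\sigma$. For $0<\sigma\le\sigma_0$,*

$$\mathbb P(\mathcal E)\le C\sigma^{1-\delta}/\epsilon. \tag{A.7}$$

*Outside $\mathcal E$ we have $N(y)\le C(1+Z)$, where $Z\ge0$ is a random variable with*

$$\mathbb EZ\le C\sigma^{-\delta}\log(1/\sigma). \tag{A.8}$$

*Estimate (A.7) also holds with $F$ and $\{\|x\|\le R+1\}$ in place of $G$ and $\mathcal B_1$. The constants $C,\sigma_0$ depend only on $p,\delta,R,m,\Lambda$ and finitely many $M_j$.*

**Proof.** We use the following standard facts [8, Chapters 3, 6 and 7]. A semialgebraic family of surjections has a semialgebraic family of right inverses. Semialgebraic maps are piecewise $C^1$. In a semialgebraic family, the numbers of cells of the sets, and of continuous monotone pieces of univariate functions, are uniformly bounded. Below, the parameters of each family are a cube, the coefficients of a polynomial of fixed degree, and finitely many real numbers.

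By (A2) it suffices to fix $Qy$, integrate over $\|Py\|\le\epsilon$, and multiply by $\Lambda\epsilon^{-m}$.

*Reduction to $m$ equations.* Write $z=(\zeta,w)$ with $\zeta=(Px,\lambda)\in\mathbb R^{m+1}$ and $w=Qx$. On $\mathcal B_2$ we have $|\lambda|\le3$, so $\|\partial_wQG-I\|\le1/2$. By convexity, two points of $\mathcal B_2$ with the same $\zeta$ satisfy

$$\|w-w'\|\le2\|QG(\zeta,w)-QG(\zeta,w')\|. \tag{A.9}$$

Tile $\mathbb R^{m+1}$ by cubes of side $a=\sigma^{\delta/(m+1)}\ge\sigma$. Call a cube *active* if it contains the $\zeta$-component of a point $(\bar\zeta,\bar w)\in\mathcal B_1$ with $\|QG(\bar\zeta,\bar w)-Qy\|\le a$. There are at most $C\sigma^{-\delta}$ active cubes.

For small $\sigma$ and $\zeta$ in a neighborhood of such a cube, the map $w\mapsto w-QG(\zeta,w)+Qy$ is a contraction of the ball $\|w-\bar w\|\le1/2$. Thus $QG=Qy$ has a solution $\Psi(\zeta)=(\zeta,w(\zeta))$, which is unique in $\mathcal B_2$ by (A.9). Implicit differentiation bounds the derivatives of $\Psi$ and of $g=PG\circ\Psi$ independently of $n$. The matrix $g'$ is the Schur complement of $\partial_wQG$ in $G'$. The triangular factors in the block factorization are bounded, and so are their inverses. Hence

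$$c\,\sigma_{\min}(G'\circ\Psi)\le\sigma_{\min}(g')\le C\sigma_{\min}(G'\circ\Psi). \tag{A.10}$$

Let $e_0=e_0(m,p)\ge m$ be the exponent specified below. On each active cube choose a Taylor polynomial $\hat g$ of $g$, of degree depending only on $m,p,\delta$, such that

$$\|g-\hat g\|_{C^{p+2}}\le\sigma^{e_0+1}. \tag{A.11}$$

*Proof of (A.7).* We may assume $\sigma\le\epsilon$. If $\mathcal E$ occurs, then by (A.9)–(A.11) the point $Py$ is within $C\sigma$ of

$$Y=\{\hat g(\zeta):\zeta\text{ in the cube},\ \sigma_{\min}(\hat g'(\zeta))\le C\sigma,\ \|\hat g(\zeta)\|\le C\epsilon\}$$

for some active cube. Choose a semialgebraic right inverse $\chi$ of $\hat g$ on $Y$, with values among the points $\zeta$ just listed. Almost everywhere on $Y$ we have $\hat g'(\chi)\chi'=I$, and so $\|\chi'\|\ge c/\sigma$.

On each line parallel to a coordinate axis, every component of $\chi$ has boundedly many monotone pieces, each with range of length at most one. Fubini's theorem gives $\int_Y\|\chi'\|\le C\epsilon^{m-1}$. Therefore $|Y|\le C\sigma\epsilon^{m-1}$.

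Now thicken $Y$ by $C\sigma$ in each coordinate direction in turn. At each turn the sections in that direction have boundedly many components, so the measure grows by at most $C\sigma\epsilon^{m-1}$. Summing over the cubes and multiplying by $\Lambda\epsilon^{-m}$ proves (A.7). The same argument with $\lambda=1$ and $\zeta=Px$ proves the statement for $F$.

*Proof of (A.8).* Where $g'$ is onto, put $J_g=\det(g'g'^T)^{1/2}$, and let $\beta$ be the level curve of $g$ through the given point, parametrized by arclength. Define

$$K=\Big(1+\sum_{j=2}^{p+1}\|\beta^{(j)}\|^{2\,p!/(j-1)}\Big)^{1/(2\,p!)},\qquad\omega_g=K+\frac{|K'|}K,$$

where $K'$ is the derivative along $\beta$.

The tangent $\beta'$ is the vector of signed maximal minors of $g'$, divided by $J_g$. Hence $K^{2\,p!}$ and its derivative along $\beta$ are polynomials in $1/J_g$ and the derivatives of $g$ up to order $p+2$. Also $K\ge1$ and $J_g\ge\sigma_{\min}(g')^m$. So there is $e_0(m,p)\ge m$ such that, as a function of these bounded derivatives, $\omega_g$ is bounded by $C\sigma^{-e_0}$ and is locally Lipschitz with constant $C\sigma^{-e_0}$ wherever $\sigma_{\min}(g')\ge c\sigma/2$. Here $c$ is the constant in (A.10).

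In an active cube let

$$U=\{\|g\|\le\epsilon,\ \sigma_{\min}(g')\ge c\sigma\},\qquad\hat U=\{\|\hat g\|\le2\epsilon,\ \sigma_{\min}(\hat g')\ge c\sigma/2\}.$$

If $\sigma>\epsilon$, then (A.7) is trivial, and we treat (A.8) at the end of the proof. Assume for now that $\sigma\le\epsilon$. By (A.11) we have $U\subset\hat U$, and $\omega_g\le2\omega_{\hat g}$, $J_g\le2J_{\hat g}$ on $U$.

Consider a level set of $\hat g$ in $\hat U$. Split it into boundedly many points and arcs, so that on each arc $K'$ and all components of $\beta',\dots,\beta^{(p+2)}$, now formed with $\hat g$, have constant sign. Each arc has bounded length, since its coordinates are monotone. Since $K$ is monotone on it, $\int|K'|/K\le C\log(1/\sigma)$.

If a scalar function $k$ has $k'$ and $k''$ of constant sign on $[s-r,s+r]$, then $|k'|$ is monotone there, and so $|k'(s)|\le2r^{-1}\sup_{[s-r,s+r]}|k|$. Let $D(s)$ be the arclength distance to the ends of the arc. Starting from $\|\beta'\|=1$ and taking $r=D(s)/2$, induction gives $\|\beta^{(j)}(s)\|\le CD(s)^{1-j}$ for $j\le p+1$. Thus $K\le C\min\{1+1/D,\sigma^{-e_0}\}$. For every $b\in\mathbb R^m$ it follows that

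$$\int_{\hat U\cap\{\hat g=b\}}\omega_{\hat g}\,d\mathcal H^1\le C\log(1/\sigma). \tag{A.12}$$

The coarea formula, applied first to $g$ and then to $\hat g$, yields

$$\int_{\mathbb R^m}\int_{U\cap\{g=b\}}\omega_g\,d\mathcal H^1\,db=\int_U\omega_gJ_g\le4\int_{\hat U}\omega_{\hat g}J_{\hat g}\le C\epsilon^m\log(1/\sigma).$$

Let $Z$ be the sum over the active cubes of $\int_{U\cap\{g=Py\}}\omega_g\,d\mathcal H^1$. Then (A.8) holds.

*The bound on $N(y)$.* Outside $\mathcal E$, the $\zeta$-projection $\beta$ of $\gamma$ is an injective level curve of $g$ contained in the sets $U$, and $\gamma$ is its image under $\Psi$. The local definitions of $g$ and $\Psi$ agree on overlaps by (A.9). Cut $\beta$ into at most $1+Z$ pieces, on each of which $\int\omega_g\le1$.

On such a piece, of length $\rho$, the function $\log K$ varies by at most one and $\int K\le1$. Hence $\rho\le1$ and $K\le3/\rho$, so $\|\beta^{(j)}\|\le C\rho^{1-j}$. By (R), the corresponding piece of $\gamma$ has length at most $C\rho$ and satisfies $\|\gamma^{(j)}\|\le C\rho^{1-j}$. Cutting it into boundedly many equal parts gives (A.1). Thus $N(y)\le C(1+Z)$.

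*The case $\sigma>\epsilon$.* This case is not used later. Define $Z$ by the same sum outside $\mathcal E$, with the integrals restricted to $\beta$, and put $Z=0$ on $\mathcal E$. Take the exponent in (A.11) to be $e_0+3$. The implicit function theorem in the normal hyperplanes of $\beta$ maps the part of $\beta$ in a cube into $\{\hat g=Py\}$ in the doubled cube, on which (A.11) may also be assumed. This map moves points by $O(\sigma^{e_0+2})$ and has speed $1+o(1)$. It is injective, since $\{g=Py\}$ is a single nearly straight arc in a ball of radius $c\sigma$ about each of its points. It changes $\omega$ by at most one. Therefore (A.12), for the doubled cubes, gives $Z\le C\sigma^{-\delta}\log(1/\sigma)$ directly. $\square$

### A.3. Proofs of the results of Section 3

**Proof of Theorem 3.1.** (i) We follow the pattern of [5,9]. Suppose $F(x^*)\ne0$. Then Step 2 succeeds only finitely often, so $\nu\to\infty$. For $x_k$ near $x^*$, the norm $\|\nabla f(x_k)\|$ is bounded away from zero. The Cauchy decrease estimate [17, Chapter 4] gives

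$$m_k(0)-m_k(s)\ge c\min\{\Delta,1\}$$

for each trial. The left-hand side is at most $\|\nabla f(x_k)\|\|s\|$, and $\|F'(x_k)s\|\le2\|F(x_k)\|$. Hence $c\min\{\Delta,1\}\le\|D_ks\|\le C$.

By continuity of $F'$, we have $|f(x_k+s)-m_k(s)|=o(\Delta)$ uniformly near $x^*$. So all radii below a fixed threshold are accepted. It follows that a trial is accepted after boundedly many reductions, with a radius bounded away from zero. For large $\nu$ this is within the budget of Step 3. Then $f$ decreases by a fixed amount infinitely often, which is impossible. This proves (a).

In a small ball around $x^*$ we have $\|\bar s_k\|\le C\|F(x_k)\|$ and

$$\|F(x_k+\bar s_k)\|\le\big(\bar\eta_k+(1-t)(1-\eta_{\max})\big)\|F(x_k)\|.$$

Thus (3.2) holds there with $\alpha=1$. While the iterates stay in the ball, their total displacement from $x_k$ is at most $C\|F(x_k)\|/(1-\kappa)$. Starting from an iterate close enough to $x^*$, they never leave it, and they converge. This proves (b) and (c).

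(ii) If $\nu$ stays bounded, the residuals eventually decrease geometrically. Otherwise every stage is performed. Fix $i$ with $\epsilon_i=2^{-pi/5}\le r_0$. The critical values of a map $\mathbb R^{n+1}\to\mathbb R^n$ with locally Lipschitz derivative form a null set [4]. So there is a compact set $Y\subset\{\|y\|\le\epsilon_i\}$ of regular values of $G$ with $\mathbb P(\epsilon_i\xi\in Y)\ge1/2$.

On the compact set $G^{-1}(Y)\cap\mathcal B_1$, the function $\sigma_{\min}(G')$ has a positive minimum. A finite cover by submersion charts bounds the length of $\gamma$ and its derivatives up to order $p+1$, uniformly in $y\in Y$. Hence every $y\in Y$ is $\nu$-good once $\nu$ is large. Almost surely $\epsilon_i\xi_j\in Y$ for infinitely many $j$, and then Lemma A.1 gives $\lim_k\|F(x_k)\|\le\epsilon_i$. This holds for all large $i$, on an event that does not involve $x_0$. Boundedness follows from (A1) with $\lambda=1$. $\square$

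**Proof of Theorem 3.2.** In stage $j$ we have $\nu=2^j$, and the call with $i=j$ uses $y_j=\theta^{1/5}\xi_j$. Apply Lemma A.2 with $\epsilon=\theta^{1/5}$, $\sigma=\theta^{1/4}\le\epsilon$ and $\delta=1/(10p^2)$. By Markov's inequality, for large $j$ the vector $y_j$ is $\nu$-good outside an event that depends only on $\xi_j$ and has probability at most

$$C\theta^{1/40}+C\nu^{1/(40p)-1/(2p+2)}\log\nu.$$

This tends to zero. Choose $j_0$ such that, for $j\ge j_0$, this probability is at most $1/8$ and Lemma A.1 applies.

Let $j_1$ be the least $j\ge j_0$ with $2\cdot2^{-pj/5}\le\varepsilon$. Let $j_*$ be the first $j\ge j_1$ for which the exceptional event does not occur. By independence, $\mathbb P(j_*\ge j_1+r)\le8^{-r}$. If stage $j_*$ is performed, it produces a residual of at most $\varepsilon$.

Consider the iterations until this accuracy is reached. At most $C(L_0+\log(1/\varepsilon))$ of them end in Step 2, since each contracts the residual by $\kappa$, and each has bounded cost. At most $2^{j_*}$ of them reach Step 3, each at a cost $O(j_*)$ apart from Step 4. One call of CONT in stage $j$ makes at most $2^j$ steps. Each step has $O(pj)$ trials, and each trial costs $O(p^2j)$. Therefore

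$$W(\varepsilon)\le C\big(L_0+\log(1/\varepsilon)+2^{j_*}j_*^3\big).$$

Finally,

$$\mathbb E\,[2^{j_*}j_*^3]\le\sum_{r\ge0}8^{-r}2^{j_1+r}(j_1+r)^3\le C2^{j_1}j_1^3\le C\varepsilon^{-5/p}\log^3(1/\varepsilon),$$

which proves (3.5).

For HINC$_\infty$ and a given $\delta>0$, fix $p>5/\delta$. Every stage $j\ge p$ contains the call just analyzed, and the whole stage costs $O(2^jj^7)$. The same argument gives the bound $C(L_0+\varepsilon^{-5/p}\log^7(1/\varepsilon))$. $\square$

**Proof of Theorem 3.3.** The maps $F-b$ satisfy (A1)–(A2) uniformly in $b$, with $r_0/2$ and $M_0+1$ in place of $r_0$ and $M_0$. Let $\sigma_b$ be the largest number $2^{-i}\le r_0/2$ such that

$$\|x\|\le R+1,\quad\|F(x)-b\|\le\sigma_b\quad\Longrightarrow\quad\sigma_{\min}(F'(x))>\sigma_b,$$

with $\sigma_b=0$ if there is none. Lemma A.2 with $\delta=1/20$ gives $\mathbb P(\sigma_b<\sigma)\le C\sigma^{19/20}$. In particular $\sigma_b>0$ almost surely.

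Put $e_k=\|F(x_k)-b\|$, and suppose $e_k\le c\sigma_b^2$ with $c$ small. Then $\|x_k\|\le R$ by (A1), and $\|\bar s_k\|\le2e_k/\sigma_b\le1$. Moreover,

$$\|F(x_k+\bar s_k)-b\|\le\bar\eta_ke_k+2M_2e_k^2/\sigma_b^2.$$

If $2M_2c\le(1-t)(1-\eta_{\max})$, the full step is accepted, and by induction so are all later ones. The steps are summable, so (a)–(c) hold at a zero with invertible Jacobian.

Conditionally on $b$, Theorem 3.2 bounds the expected work to reach $e_k\le c\sigma_b^2$ by

$$C\big(L_0+\sigma_b^{-10/p}\log^3(2/\sigma_b)\big).$$

Its mean is at most $CL_0$, because $10/p<19/20$.

If $\bar\eta_k\le e_k$, put $\tilde e_k=(1+2M_2)e_k/\sigma_b^2$. For small $c$ we have $e_k\le\tilde e_k\le1/2$ and $\tilde e_{k+1}\le\tilde e_k^2$ in the final phase. Thus $O(\log\log(2/\varepsilon))$ further iterations suffice. $\square$

**Proof of Proposition 3.4.** We embed a discrete search problem, in the spirit of [15]. Consider the regular subdivision of a triangle with $N$ segments per side. A Sperner colouring gives each grid vertex a colour in $\{1,2,3\}$, with colour $i$ absent from the side opposite the $i$th corner. By [13], a bounded-error randomized algorithm needs at least $c\sqrt N$ colour queries to find a cell with three colours.

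Take as corners three unit vectors $e_1,e_2,e_3$ with sum zero, and extend the grid to the plane. Colour each vertex $v$ outside the triangle by an index that maximizes $v^Te_i$. For large $N$, no outer cell has three colours. Indeed, if an outer cell has vertices on the boundary, they lie on one side, opposite some $e_i$, and colour $i$ is absent from the cell. In any other outer cell, some $v^Te_i$ is negative at all three vertices.

Let $\{\chi_v\}$ be a smooth grid-periodic partition of unity subordinate to the open stars of the vertices, obtained by rescaling a fixed one. Put $\Phi=\sum_v\chi_ve_{\mathrm{colour}(v)}$. Then $\|\Phi\|\ge1/2$ outside the three-coloured cells, and $x^T\Phi(x)\ge\|x\|/3$ for $\|x\|\ge2$ and large $N$. Fix a smooth function $0\le\psi\le1$ equal to $0$ for $\|x\|\le2$ and to $1$ for $\|x\|\ge3$. Set

$$F(x)=4\varepsilon\Phi(x)+\psi(x)x.$$

Then (A1) holds with $R=3$ and $r_0=1$. A point with $\|F(x)\|\le\varepsilon$ lies in a three-coloured cell, and an evaluation of $F$ and $F'$ takes at most three colour queries.

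On $\|x\|\le5$ we have $\|F^{(j)}\|\le C_j(1+\varepsilon N^j)$. With $N=\lceil(\phi(\varepsilon)\log(1/\varepsilon))^2\rceil$, this is bounded in $\varepsilon$ for each $j$, and these bounds define $M_j$. Truncating an algorithm at three times its worst-case expected cost gives a bounded-error algorithm, so the result follows from [13]. $\square$

### A.4. The flow problem

**Proof of Proposition 2.1.** Constants may depend on $Re$, $\|f_0\|$, $\Omega$ and the shape regularity. The local inverse inequalities $\|w\|_{L^\infty(T)}\le Ch_T^{-1/2}\|w\|_{L^4(T)}$ and $h_T\|\nabla q\|_T\le C\|q\|_T$ give

$$\|(w\cdot\nabla)v\|_\tau\le Ch^{1/2}\|\nabla w\|\|\nabla v\|,\qquad\|\nabla q\|_\tau\le C\|q\|. \tag{A.13}$$

So $F$ is a cubic polynomial whose multilinear coefficients are bounded independently of the mesh. This gives the bounds $M_j$ once $R$ is known.

Suppose $G(x,\lambda)=y$ with $0\le\lambda\le1$, that is, $Ax+\lambda\mathcal N(x)=Ay$. Put $\varrho=(u\cdot\nabla)u+\nabla\pi$ and test with $x$. Since $B(u,u,u)=0$,

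$$E:=Re^{-1}\|\nabla u\|^2+(1-\lambda)\|\nabla\pi\|_\tau^2+\lambda\|\varrho\|_\tau^2=\lambda(f_0,u)+\lambda(f_0,\varrho)_\tau+\langle Ay,x\rangle.$$

Young's inequality gives $E\le C(1+\|y\|\|x\|)$. By (2.1) and (A.13),

$$\lambda\|\mathcal N(x)\|\le C\big(1+\|\nabla u\|^2+\lambda\|\varrho\|_\tau\|\nabla u\|\big)\le C(1+E).$$

Hence $\|x\|\le\|y\|+C_2(1+\|y\|\|x\|)$. This proves (A1) with $r_0=\min\{1,1/(2C_2)\}$ and $R=2+2C_2$.

Next differentiate (2.1) in the direction $(w,r)$. The two expressions for $B$ show that

$$|B(w,u,v)|+|B(u,w,v)|\le C\|w\|_{L^4}\|\nabla u\|\|\nabla v\|.$$

Every differentiated stabilization term contains a convective factor, to which the first bound in (A.13) applies. Thus, for $\|x\|\le R+2$,

$$\|(F'(x)-I)(w,r)\|\le C\big(\|w\|_{L^4}+h^{1/2}\|(w,r)\|\big). \tag{A.14}$$

Define $S:X\to X$ by $\langle S(w,r),(v,q)\rangle=(w,v)$. By the min–max principle and Weyl's law, its positive eigenvalues satisfy $\mu_i\le C/i$. So $\sum_i\mu_i^2\le C_\Omega$ for a constant depending only on $\Omega$. Let $P$ be the spectral projector of $S$ for the eigenvalues at least $\mu$. Its rank is at most $C/\mu$. The rank is positive for small $\mu$ and $h$, since $\mu_1$ has a positive limit as $h\to0$.

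On the range of $Q$, Ladyzhenskaya's inequality $\|w\|_{L^4}^2\le C\|w\|\|\nabla w\|$ gives $\|w\|_{L^4}\le C\mu^{1/4}\|(w,r)\|$. By (A.14), we obtain $\|(F'(x)-I)Q\|\le1/6$ for a fixed small $\mu$ and all $h\le h_0$.

Finally, let $g$ be a standard Gaussian vector in $X$. Define $\xi$ as $Sg/\sqrt{2C_\Omega}$ conditioned to lie in the unit ball. Sampling it requires no eigenvectors. By Markov's inequality the conditioning event has probability at least $1/2$. Before conditioning, the $P$- and $Q$-components are independent, and the density of the first is at most $(C/\mu)^m$. Hence (A2) holds with $\Lambda=2(C/\mu)^m$. $\square$

## References

[1] M. Ahookhosh, R.M.T. Fleming, P.T. Vuong, Finding zeros of Hölder metrically subregular mappings via globally convergent Levenberg–Marquardt methods, arXiv:1812.00818.

[2] E.L. Allgower, K. Georg, Numerical Continuation Methods: An Introduction, Springer, Berlin, 1990.

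[3] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884.

[4] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993) 279–283.

[5] S. Bellavia, S. Berrone, Globalization strategies for Newton–Krylov methods for stabilized FEM discretization of Navier–Stokes equations, J. Comput. Phys. 226 (2007) 2317–2340.

[6] S.N. Chow, J. Mallet-Paret, J.A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, Math. Comp. 32 (1978) 887–899.

[7] B. Cochelin, A path-following technique via an asymptotic-numerical method, Comput. Struct. 53 (1994) 1181–1192.

[8] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[9] S.C. Eisenstat, H.F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. 4 (1994) 393–422.

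[10] V.L. Fisher, J.C. Franklin, L.G. Rebholz, Continuous-data-assimilation-enabled fast and robust convergence of an Uzawa-based solver for Navier–Stokes equations with large Reynolds number, arXiv:2603.22534.

[11] C. Foias, R. Temam, Structure of the set of stationary solutions of the Navier–Stokes equations, Comm. Pure Appl. Math. 30 (1977) 149–164.

[12] L.P. Franca, R. Stenberg, Error analysis of some Galerkin least squares methods for the elasticity equations, SIAM J. Numer. Anal. 28 (1991) 1680–1697.

[13] K. Friedl, G. Ivanyos, M. Santha, Y.F. Verhoeven, On the black-box complexity of Sperner's lemma, Theory Comput. Syst. 45 (2009) 629–646.

[14] M. Gromov, Entropy, homology and semialgebraic geometry, Astérisque 145–146 (1987) 225–240.

[15] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

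[16] M.W. Hirsch, S. Smale, On algorithms for solving $f(x)=0$, Comm. Pure Appl. Math. 32 (1979) 281–312.

[17] J. Nocedal, S.J. Wright, Numerical Optimization, Springer, New York, 1999.

[18] R.P. Pawlowski, J.P. Simonis, H.F. Walker, J.N. Shadid, Inexact Newton dogleg methods, SIAM J. Numer. Anal. 46 (2008) 2112–2132.

[19] J. Renegar, Rudiments of an average case complexity theory for piecewise-linear path following algorithms, Math. Program. 40 (1988) 113–163.

[20] M. Shub, S. Smale, Complexity of Bezout's theorem V: polynomial time, Theoret. Comput. Sci. 133 (1994) 141–164.

[21] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.

[22] Y. Yomdin, Sard's theorem and its improved versions in numerical analysis, in: Computational Solution of Nonlinear Systems of Equations, Lectures in Appl. Math. 26, Amer. Math. Soc., Providence, 1990.
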